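\documentclass[9pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}
\allowdisplaybreaks

\begin{document}

\title{The Ice-Wine Problem with Feedback: Two Users Compute Their Sum at the Full ``One Plus'' Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Ice-Wine problem, two transmitters share a Gaussian Multiple-Access Channel (MAC) and the receiver wants the sum of their messages. Lattice codes achieve $\frac12\log(\frac12+{\rm SNR})$ per user, while the outer bound is $\frac12\log(1+{\rm SNR})$. Ghasemi-Goojani and Behroozi reached this bound for one user by decoding a non-integer combination of codewords. We show that noiseless output feedback to a single transmitter lets both users reach it, at every SNR. More generally, on every two-user Gaussian MAC with fixed known channel matrices, the capacity for computing the integer sum of the messages with such feedback is the smaller of the two single-user capacities. We also prove that on the symmetric scalar channel no finite feedback rate suffices. With feedback of rate $R_f$, the gap to the outer bound lies between $c_1e^{-c_2R_f}$ and $c_3e^{-2R_f}$, for positive constants that depend on the SNR. For $K$ symmetric users, feedback to one of them achieves $\frac12\log(\frac1{K-1}+{\rm SNR})$, and it achieves the outer bound only when $K=2$.
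\end{abstract}

\section{Introduction}

A Gaussian channel adds its inputs, and a receiver can exploit this to learn a sum of messages without learning the messages themselves. Compute-and-forward \cite{NG} and lattice schemes for two-way relaying \cite{WNPS,NCL} rest on this observation. Their basic element is the channel $Y=X_1+X_2+Z$, with unit noise variance and power $P$ per user. Recovering the sum over this channel is known as the Ice-Wine problem (see \cite{GB}). A receiver that knows the sum and one message also knows the other message. Hence the rate of each user is at most
\begin{equation}
C=\tfrac12\log(1+P),\label{eq:C}
\end{equation}
with or without feedback. It was conjectured in \cite{PY} that both users can attain (\ref{eq:C}). The lattice codes of \cite{NG,WNPS} attain $\frac12\log(\frac12+P)$.

Ghasemi-Goojani and Behroozi \cite{GB} set out to recover the missing ``one plus'' term. Their receiver decodes a combination of the form $X_1+\alpha X_2$ with $\alpha=P/(1+P)$, for which $X_2$ drops out of the effective noise. User 1 then has rate $C$, but user 2 falls to $\frac12\log(P^2/(1+P))$. Zhu and Gastpar \cite{ZG} obtained such trade-offs by scaling the two lattices, and a similar scaling appears for the dirty MAC in \cite{PZEK}. None of these schemes gives the full rate to both users.

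Feedback is a natural resource to try next. Ozarow \cite{Oz} found the feedback capacity region for decoding both messages, but at high SNR this gives each user only about half of (\ref{eq:C}). Feedback is known to help computation on an erasure MAC \cite{KHN} and on linear deterministic networks \cite{SGG,SS}. To our knowledge, the computation capacity of the Gaussian MAC with feedback has not been determined.

In this paper we determine it for two users and the integer sum. With noiseless feedback to either transmitter, it equals (\ref{eq:C}) at every SNR (Theorem \ref{thm:main}). For arbitrary fixed channel matrices and powers, it equals the smaller single-user capacity. Thus the channel need not resemble the desired sum, and the signals need not be aligned. User 2 may use any capacity-achieving single-user code.

The scheme starts from the combination of \cite{GB}. The error that a Schalkwijk--Kailath encoder \cite{SK} at user 1 would retransmit is exactly the receiver's error in estimating $X_1+\alpha X_2$. This combination can therefore be refined over many rounds and rounded only once. User 2 cancels its own contribution in advance, through user 1. Several ingredients are known. Letting one transmitter decode the other from feedback is classical \cite{WvdM}. Merhav and Weissman \cite{MW} subtract filtered interference, known to the encoder beforehand, from a Schalkwijk--Kailath message point. We also use linear hashing as in \cite{KM} and backward encoding as in \cite{LKK}.

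We then ask how much feedback is needed on the symmetric scalar channel. Theorem \ref{thm:rate} shows that the gap to (\ref{eq:C}) decays exponentially with the feedback rate and is positive at every finite rate. In particular, the gain from feedback is strict at every SNR. This is reminiscent of the solution of Cover's relay problem \cite{WBO}. Transport inequalities were used in converses in \cite{PW}, and couplings with an information constraint in \cite{BWO}. Our converse uses both tools, and it covers encoders that adapt to the feedback.

Section \ref{sec:def} gives the definitions and tools. Section \ref{sec:scheme} presents the scheme. Section \ref{sec:rate} treats rate-limited feedback, Section \ref{sec:K} treats more than two users, and Section \ref{sec:end} concludes.

\section{Definitions and Tools}\label{sec:def}

Logarithms are natural. We consider the $K$-user channel, $K\ge2$,
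\[
Y_i=\sum_{k=1}^K\mathbf H_kX_{k,i}+Z_i,\qquad i=1,\dots,n.
\]
The $\mathbf H_k$ are fixed nonzero real matrices known to all terminals, and the $Z_i$ are i.i.d.\ standard Gaussian vectors. The constraints $\sum_i\|X_{k,i}\|^2\le nP_k$ must hold surely. The single-user capacities are
\[
C_k=\max_{\mathbf Q\succeq0,\ \operatorname{tr}\mathbf Q\le P_k}\tfrac12\log\det(\mathbf I+\mathbf H_k\mathbf Q\mathbf H_k^T).
\]
The \emph{symmetric channel} is the scalar one with $\mathbf H_k=1$ and $P_k=P>0$.

\begin{defn}
The messages $W_1,\dots,W_K$ are independent and uniform on $\{0,\dots,M-1\}$, and the rate is $\frac1n\log M$. The receiver must output the integer $\sum_kW_k$. The input $X_{k,i}$ is a function of $W_k$, and also of $Y^{i-1}$ if user $k$ has \emph{noiseless feedback}. The \emph{computation capacity} is the supremum of the rates achievable with vanishing error probability.
\end{defn}

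Randomness shared by all terminals does not change the capacity, because a good value of it can be fixed. Codes for sums over a prime field of growing size $q$, such as those of \cite{NG}, compute integer sums at the same asymptotic rate: one uses only digits below $q/K$.

\begin{defn}
A rate $R_0>0$ is \emph{waveform-decodable} if users $2,\dots,K$ have codes of length $m$ without feedback, with messages in $\{0,\dots,\lceil e^{mR_0}\rceil-1\}$, that have the following property. Let $\bs S=\sum_{k\ge2}\mathbf H_k\bs X_k$. From $\bs S+\bs Z$ one can recover both $\bs S$ and the integer sum of these users' messages, with error probability tending to zero as $m\to\infty$, uniformly over the messages. Shared randomness is allowed.
\end{defn}

For $K=2$, every positive $R_0<C_2$ is waveform-decodable by the channel coding theorem.

Place a unit cube around each integer point and compare volumes. This gives
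\begin{equation}
\#\{\bs e\in\mathbb Z^N:\|\bs e\|\le\rho\sqrt N\}\le\big(\sqrt{2\pi e}\,(\rho+\tfrac12)\big)^N.\label{eq:count}
\end{equation}

\begin{lem}\label{lem:hash}
There is a homomorphism $\chi$ from $\mathbb Z^N$ to a cyclic group of order at most $2(\sqrt{2\pi e}\,(2\rho+\frac12))^N$ that is injective on $\{\bs e:\|\bs e\|\le\rho\sqrt N\}$.
\end{lem}
\begin{IEEEproof}
Let $u$ be the number of integer points of norm at most $2\rho\sqrt N$, and take a prime $q\in(u,2u]$. The coordinates of these points are smaller than $u$ in absolute value, so each nonzero one is nonzero modulo $q$. A uniformly random linear form modulo $q$ vanishes on it with probability $1/q$. By the union bound, some form vanishes on none of them.
\end{IEEEproof}

We write $\mmse(\bs X|U)=\E\|\bs X-\E[\bs X|U]\|^2$. Suppose that $\bs X$ has a finite second moment and that $\bs N$ is standard Gaussian and independent of $(\bs X,U)$. Then \cite{GSV}
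\begin{equation}
\frac{d}{d\gamma}I(\bs X;\sqrt\gamma\bs X+\bs N|U)=\tfrac12\mmse(\bs X|\sqrt\gamma\bs X+\bs N,U).\label{eq:immse}
\end{equation}
Let $\mathcal W_2$ denote the quadratic Wasserstein distance. Talagrand's inequality \cite{Tal} states that every law $\mu$ on $\mathbb R^n$ satisfies
\begin{equation}
\mathcal W_2^2\big(\mu,\mathcal N(\bs c,\sigma^2\mathbf I)\big)\le2\sigma^2D_{\rm KL}\big(\mu\|\mathcal N(\bs c,\sigma^2\mathbf I)\big).\label{eq:tal}
\end{equation}

\section{The Feedback Scheme}\label{sec:scheme}

In this section only user 1 has feedback. Fix a waveform-decodable rate $R_0$ and a rate $0<R<\min\{C_1,R_0\}$. The singular value decomposition and water-filling give user 1 a set of $r$ scalar subchannels, with SNRs $p_j^*>0$ such that $\sum_j\frac12\log(1+p_j^*)=C_1$. Choose $0<p_j<p_j^*$ with $\sum_j\frac12\log(1+p_j)=R$, and put
\[
a_j=\sqrt{1+p_j},\qquad\alpha_j=\frac{p_j}{1+p_j},\qquad q_j=\lfloor a_j^B\rfloor .
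\]
The integer $B$ is large enough that $q_j\ge2K$ for all $j$ and $B(R_0-R)\ge r\log K$. Define the group
\[
\mathcal G=\prod_{j=1}^r\mathbb Z_{q_j}^m,\qquad|\mathcal G|\le e^{mBR}.
\]
We represent its coordinates by integers in $[0,q_j)$.

A \emph{round} consists of $m$ channel uses. A \emph{frame} consists of $B$ main rounds followed by $B_0$ closing rounds. We let $m\to\infty$ with all other parameters fixed. Each user $k$ enters a frame with an element $V_k\in\mathcal G$. We first arrange that, at the end of the frame,
\begin{align}
&\text{user 1 knows }\ \textstyle\sum_{k\ge2}V_k,\label{eq:goal1}\\
&\text{the receiver knows }\ \textstyle V_1+\sum_{k\ge2}\psi_k(V_k),\label{eq:goal2}
\end{align}
where the maps $\psi_k:\mathcal G\to\mathcal G$ do not depend on the noise.

\emph{Encoding at users $2,\dots,K$}: User $k$ reads the $rm$ coordinates of $V_k$ as the digits of one integer, with radices $Kq_j$. This integer is less than $K^{rm}|\mathcal G|\le e^{mBR_0}$, so it has $B$ digits in base $\lceil e^{mR_0}\rceil$. The user sends one such digit in each main round, using the waveform-decodable code.

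After each main round, user 1 subtracts its own signal from the output. It decodes the total waveform of the other users and the sum of their digits. The $B$ digit sums determine the sum of the $K-1$ integers. That sum has no carries in the radices $Kq_j$, so it determines $\sum_{k\ge2}V_k$. This gives (\ref{eq:goal1}).

\emph{Encoding at user 1}: Consider one subchannel and drop the index $j$. Its output in round $b$ is
\[
\bs y_b=\bs x_b+\bs s_b+\bs z_b\in\mathbb R^m,\qquad\bs s_b=\sum_{k\ge2}\bs s_{k,b},
\]
where $\bs s_{k,b}$ is the contribution of user $k$. Let $\bs\theta\in\{0,\dots,q-1\}^m$ be the corresponding part of $V_1$, and let $g=\sqrt p\,a^{-B}$. User 1 sets
\begin{equation}
\bs x_1=g\bs\theta,\qquad\bs x_{b+1}=a\big(\bs x_b-\alpha(\bs y_b-\bs s_b)\big)\label{eq:rec}
\end{equation}
for $b=1,\dots,B$, using its decoded value of $\bs s_b$. The vector $\bs x_{B+1}$ is not sent. If $\|\bs x_b\|^2>mp^*$ for some $b\le B$, then user 1 sends zero instead and we count an error. The power constraint therefore holds surely.

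As long as no error occurs, $\bs x_{b+1}=\bs x_b/a-a\alpha\bs z_b$. Every coordinate of $\bs x_1$ has square at most $p$, and
\[
\frac p{a^2}+a^2\alpha^2=\frac p{1+p}+\frac{p^2}{1+p}=p.
\]
In this linear recursion, each $\bs x_b$ thus has independent coordinates with second moments at most $p$ and bounded fourth moments. By Chebyshev's inequality, with probability tending to one, no power violation occurs and $\|\bs x_{B+1}\|\le2\sqrt{mp}$. This holds uniformly in $V_1,\dots,V_K$.

\emph{Decoding}: Multiply (\ref{eq:rec}) by $a^{-b}$ and sum over $b$. The sum telescopes to
\[
a^{-B}\bs x_{B+1}=g\bs\theta-\alpha\sum_{b=1}^Ba^{1-b}(\bs y_b-\bs s_b).
\]
The receiver can therefore form
\begin{equation}
\bs t=\frac\alpha g\sum_{b=1}^Ba^{1-b}\bs y_b=\bs\theta+\sum_{k\ge2}\bs\varphi_k-\frac{\bs x_{B+1}}{\sqrt p},\label{eq:stat}
\end{equation}
where $\bs\varphi_k=\frac\alpha g\sum_ba^{1-b}\bs s_{k,b}$ is determined by $V_k$ and the code.

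Now stack the $r$ subchannels into vectors of length $N=rm$, and let $[\cdot]$ round each coordinate to the nearest integer. Each of the $K$ roundings below changes a vector by at most $\sqrt N/2$, so
\[
[\bs t]=\bs\theta+\sum_{k\ge2}[\bs\varphi_k]+\bs e,\qquad\|\bs e\|\le\Big(\frac K2+2\Big)\sqrt N .
\]
Take $\chi$ from Lemma \ref{lem:hash} with $\rho=K/2+2$. In the closing rounds the users transmit one at a time with single-user codes. User 1 sends $\chi(\bs\theta)$, and user $k\ge2$ sends $\chi([\bs\varphi_k])$. Each value has $O(m)$ nats, with a constant that does not depend on $B$. Hence $B_0$ can be chosen independently of $B$ and $m$.

The receiver subtracts these values from $\chi([\bs t])$ to obtain $\chi(\bs e)$, which determines $\bs e$. Reducing $[\bs t]-\bs e$ to $\mathcal G$ gives (\ref{eq:goal2}), where $\psi_k(V_k)$ is the reduction of $[\bs\varphi_k]$.

\emph{Cancelling the maps $\psi_k$}: Suppose that user $k$ holds data $u_{k,1},\dots,u_{k,J}\in\mathcal G$. We run frames $0,1,\dots,J$. Before transmission, each user $k\ge2$ computes its frame inputs backwards:
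\[
V_{k,J}=0,\qquad V_{k,\ell-1}=u_{k,\ell}-\psi_k(V_{k,\ell}),\quad\ell=J,\dots,1.
\]
If the waveform-decodable code uses shared randomness, it is drawn in advance and independently for each frame, and $\psi_k$ denotes the map of frame $\ell$. The inputs of these users to a frame are then independent of that frame's randomness, so the error bounds still apply.

User 1 takes $V_{1,0}=0$. By (\ref{eq:goal1}), it can then take
\[
V_{1,\ell}=u_{1,\ell}+\sum_{k\ge2}V_{k,\ell-1}.
\]
By (\ref{eq:goal2}), in frame $\ell\ge1$ the receiver obtains
\[
u_{1,\ell}+\sum_{k\ge2}\big(V_{k,\ell-1}+\psi_k(V_{k,\ell})\big)=\sum_{k=1}^Ku_{k,\ell}.
\]
The number of rounds is fixed, so the total error probability vanishes as $m\to\infty$.

\emph{Rate}: Write $W_k$ in mixed radix, with $mJ$ digits of radix $\lfloor q_j/K\rfloor$ for each $j$. Use these digits as the coordinates of the $u_{k,\ell}$. The digit sums are less than $q_j$, so the receiver knows them as integers and recovers $\sum_kW_k$. The rate is
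\[
\frac J{J+1}\cdot\frac{\sum_j\log\lfloor q_j/K\rfloor}{B+B_0},
\]
which tends to $R$ as $B,J\to\infty$.

For the converse, reveal all messages except $W_k$ to the receiver. Even if every user has feedback, the receiver can then reproduce and subtract the other inputs, and the sum determines $W_k$. Feedback does not increase the capacity of a memoryless single-user channel, so the rate is at most $C_k$. We have proved the following.

\begin{thm}\label{thm:main}
On every two-user Gaussian MAC of Section \ref{sec:def}, with noiseless feedback to either user or to both, the computation capacity is
\[
\min\{C_1,C_2\}.
\]
On the symmetric channel it is $\frac12\log(1+P)$ for every $P>0$. For $K$ users with noiseless feedback to user 1, the computation capacity is at least $\min\{C_1,R_0\}$ for every waveform-decodable rate $R_0$.
\end{thm}

\begin{rem}
The recursion (\ref{eq:rec}) can be written as
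\[
\bs x_{b+1}=a\big((\bs x_b+\alpha\bs s_b)-\alpha\bs y_b\big).
\]
So user 1 retransmits the effective noise of \cite{GB}. There, the receiver rounds after a single block. This forces $\alpha\bs s_b$ into a coset of the decoding lattice and lowers the rate of user 2. Here the waveform $\bs s_b$ only has to be decodable by user 1, and the cost of rounding is paid once in $B$ rounds.
\end{rem}

\begin{rem}\label{rem:noise}
On the symmetric two-user channel, suppose that the noise is i.i.d.\ with zero mean, variance $\sigma^2$ and finite fourth moment. Then the scheme achieves every rate below $\frac12\log(1+P/\sigma^2)$. Indeed, after dividing the output by $\sigma$, the analysis of (\ref{eq:rec}) is unchanged. The single-user codes exist because Gaussian noise minimizes capacity for a given variance.
\end{rem}

\section{Rate-Limited Feedback}\label{sec:rate}

Consider the symmetric two-user channel. After time $i$, the receiver now sends both users a symbol $F_i$. This symbol is a function of $Y^i$ with values in a finite set $\mathcal F_i$, and $\sum_i\log|\mathcal F_i|\le nR_f$. The input $X_{k,i}$ is a function of $(W_k,F^{i-1})$. Let $C(R_f)$ be the resulting computation capacity.

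\begin{thm}\label{thm:rate}
For every $P>0$ there are $c_1,c_2,c_3>0$, depending only on $P$, such that for all $R_f\ge0$,
\[
c_1e^{-c_2R_f}\le\tfrac12\log(1+P)-C(R_f)\le c_3e^{-2R_f}.
\]
The right inequality needs feedback to one user only. The left inequality also holds if the sum is replaced by any function $\Phi(W_1,W_2)$ that is injective in each argument when the other is fixed.
\end{thm}

\subsection{Achievability}

Put $\tau=\sqrt{2\pi e}\,(2\sqrt P+4)e^{-R_f}$. If $\tau>1$, the gap is trivially at most $C\tau^2$, so assume $\tau\le1$. Let $U_i$ be i.i.d.\ shared dithers, uniform on $[-\tau/2,\tau/2]$, and set
\[
\hat Y_i=\tau[(Y_i+U_i)/\tau]-U_i .
\]
The errors $\hat Y_i-Y_i$ are i.i.d., uniform on the same interval, and independent of the messages and the noise \cite{ZF}. We run the scheme of Section \ref{sec:scheme} on $\hat Y$. By Remark \ref{rem:noise}, it achieves all rates below
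\[
\tfrac12\log\Big(1+\frac P{1+\tau^2/12}\Big)\ge C-\frac{\tau^2}{24}.
\]

At the end of each main round the receiver feeds back the $m$ integers $[(Y_i+U_i)/\tau]$. Each input has norm at most $\sqrt{mP}$ in that round, and the noise has norm at most $2\sqrt m$ with probability tending to one. The integer vector then has norm at most $(2\sqrt P+3)\sqrt m/\tau$. By (\ref{eq:count}), there are at most $e^{mR_f}$ such vectors. Any other vector is counted as an error. This proves the right inequality.

\subsection{Converse}

The idea is to change the joint law of the messages and the output while keeping the error probability fixed. Near capacity, no such change can substantially lower $I(W_1;\bs Y|W_2)$ or $I(W_2;\bs Y|W_1)$. With finite-rate feedback, we show that this forces the receiver to know $\bs X_1-\bs X_2$ approximately. The rates are too high to allow that.

Take a code from a sequence with vanishing error probability $P_e$. Let $W=(W_1,W_2)$ and $\nu=1+P$, and put $\alpha=P/\nu$. Let $G=(F^n,\hat\Phi)$, where $\hat\Phi$ is the decoder output, which we may take to lie in the range of $\Phi$. Then $G$ is a function of $\bs Y$, and $\bs X_k$ is a function of $(W_k,G)$. Define $\Delta$ by
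\[
n(C-\Delta)=(1-P_e)\log M-\log2 .
\]
Fano's inequality gives
\begin{equation}
I(W_1;G|W_2),\ I(W_2;G|W_1)\ \ge\ n(C-\Delta).\label{eq:fano}
\end{equation}
The single-user bound gives $\Delta\ge0$. Thus $2\log M\le n(2C+1)$ for large $n$. It suffices to prove $\Delta\ge c_1e^{-c_2R_f}$ for such $n$.

Let $\bs N,\bs N_1,\bs N_2$ be standard Gaussian vectors, independent of each other and of the system. For $s\in(0,1]$ and $t\ge0$, define
\[
\bs T_s=\bs Y+\sqrt s\bs N,\qquad\Theta_t=(\sqrt t\bs X_k+\bs N_k)_{k=1,2},
\]
and let $\Omega=(G,\Theta_t,\bs T_s)$. Put
\begin{align*}
\bs v_k&=(\bs X_k-\E[\bs X_k|\Omega])/\nu,\\
\bs D&=\E[\bs Y|W,\Omega]-\E[\bs Y|\Omega],\\
f&=I(W;\bs Y|\Omega).
\end{align*}
A \emph{recoupling} is a law of $(W,\bs Y,\Omega)$ under which $(W,\Omega)$ and $(\bs Y,\Omega)$ keep their true laws. Quantities computed under it carry a tilde.

\begin{lem}\label{lem:opt}
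Every recoupling satisfies, for $k=1,2$,
\[
\tilde\E[\bs v_k\cdot\bs Y]-\tilde I(W;\bs Y|\Omega)\le\E[\bs v_k\cdot\bs D]-f+n\Delta .
\]
\end{lem}
\begin{IEEEproof}
By symmetry, take $k=2$. The law of $(\bs Y,\Omega)$ is preserved, so
\[
\Lambda:=\tilde\E[\bs v_2\cdot\bs Y]-\E[\bs v_2\cdot\bs D]=\frac{\tilde\E[\bs X_2\cdot\bs Y]-\E[\bs X_2\cdot\bs Y]}\nu .
\]
The second moments of $\bs X_2$ and $\bs Y$ are preserved, and $\E\|\bs Y-\bs X_2\|^2\le n\nu$. Hence $\tilde\E\|\bs Y-\bs X_2\|^2\le n\nu-2\nu\Lambda$. Under the recoupling, $G$ is still the same function of $\bs Y$, so $X_{2,i}$ is still a function of $(W_2,Y^{i-1})$. The chain rule and the Gaussian entropy bound give
\begin{align}
\tilde h(\bs Y|W_2)&\le\frac n2\log(2\pi\nu)+\frac{\tilde\E\|\bs Y-\bs X_2\|^2}{2\nu}\nonumber\\
&\le\frac n2\log(2\pi e\nu)-\Lambda.\label{eq:up}
\end{align}
Next,
\begin{align*}
\tilde I(\bs Y;\Omega|W)&\ge H(G|W)+h(\bs T_s|W,G,\Theta_t)-h(\bs T_s|\bs Y)\\
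&=I(\bs Y;\Omega|W).
\end{align*}
For the inequality, we dropped $\tilde I(\bs Y;\Theta_t|W,G)$ and removed conditioning from the last entropy. Both steps are tight under the true law. Under either law we have the identity
\[
h(\bs Y|W)=h(\bs Y|\Omega)-I(W;\bs Y|\Omega)+I(\bs Y;\Omega|W),
\]
and the true value of its left side is $\frac n2\log(2\pi e)$. Therefore
\begin{equation}
\tilde h(\bs Y|W)\ge\frac n2\log(2\pi e)+f-\tilde I(W;\bs Y|\Omega).\label{eq:low}
\end{equation}
The law of $(W,G)$ is preserved, so (\ref{eq:fano}) gives $\tilde I(W_1;\bs Y|W_2)\ge n(C-\Delta)$. Subtracting (\ref{eq:low}) from (\ref{eq:up}) finishes the proof.
\end{IEEEproof}

We now construct a recoupling to use in Lemma \ref{lem:opt}. Write $\mu_k(s,t)=\mmse(\bs X_k|G,\Theta_t,\bs T_s)$, and define
\begin{align*}
d_k&=\big(\mu_k(s,t)-\mu_k(s,t+s)\big)/\nu^2,\\
w^2&=\E\,\mathcal W_2^2\big({\rm Law}(\bs Y|\Omega),\mathcal N(\bs T_s,s\mathbf I)\big).
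\end{align*}

\begin{lem}\label{lem:test}
For each $k$ there is a recoupling with
\[
\tilde\E[\bs v_k\cdot\bs Y]-\tilde I(W;\bs Y|\Omega)\ge\frac s2\E\|\bs v_k\|^2-sd_k-w\sqrt{d_k}.
\]
\end{lem}
\begin{IEEEproof}
Draw $(W^*,\Omega)$ from the true law, and let $\bs v^*$ be the corresponding value of $\bs v_k$. Draw an independent standard Gaussian vector $\bs\xi$, and put $\bs O=\sqrt s\,\bs v^*+\bs\xi$. Then make two further draws, each with fresh randomness:
\begin{itemize}
\item Draw $W$ from the conditional law of $W^*$ given $(\Omega,\bs O)$.
\item Draw $\bs Y$ given $(\Omega,\bs\xi)$ so that, conditionally on $\Omega$, it has its true law and is optimally coupled with $\bs T_s+\sqrt s\,\bs\xi$.
\end{itemize}
This is a recoupling. Given $\Omega$, the variables $W$, $\bs O$, $\bs Y$ form a Markov chain, so
\begin{equation}
\tilde I(W;\bs Y|\Omega)\le I(W^*;\bs O|\Omega)\le\frac s2\E\|\bs v_k\|^2.\label{eq:cost}
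\end{equation}

Let $\bs m=\E[\bs v^*|\Omega,\bs O]$. The vector $\bs O$ is an extra observation of the $k$th codeword at SNR $s/\nu^2\le s$. The SNRs of independent Gaussian observations add, so $\E\|\bs m\|^2\le d_k$. The Jacobian of $\bs m$ with respect to $\bs O$ is $\sqrt s\operatorname{Cov}(\bs v^*|\Omega,\bs O)$. Gaussian integration by parts thus gives
\[
\E[\bs m\cdot\bs\xi]=\sqrt s\,\big(\E\|\bs v_k\|^2-\E\|\bs m\|^2\big).
\]
Using $\E[\bs m|\Omega]=0$ and the Cauchy--Schwarz inequality,
\begin{align*}
\tilde\E[\bs v_k\cdot\bs Y]&=\sqrt s\,\E[\bs m\cdot\bs\xi]+\tilde\E[\bs m\cdot(\bs Y-\bs T_s-\sqrt s\,\bs\xi)]\\
&\ge s\,\E\|\bs v_k\|^2-sd_k-w\sqrt{d_k}.
\end{align*}
Subtract (\ref{eq:cost}).
\end{IEEEproof}

The next lemma says that the receiver cannot estimate the difference of the codewords well. Put
\[
\kappa=2C-\tfrac12\log(1+2P)>0,\qquad t_0=\frac\kappa{2P}.
\]

\begin{lem}\label{lem:diff}
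For $s\in(0,1]$ and $0\le t\le t_0$,
\[
\frac1{4n}\mmse(\bs X_1-\bs X_2|\Omega)\ge\frac\kappa2-2\Delta-\sqrt{\frac\Delta{2\alpha}}.
\]
\end{lem}
\begin{IEEEproof}
Let $\varrho=\E[\bs X_1\cdot\bs X_2]/(nP)$. Then $\E\|\bs X_1-\varrho\bs X_2\|^2\le nP(1-\varrho^2)$. Bound $h(\bs Y|W_2)$ by predicting $Y_i$ with $(1+\varrho)X_{2,i}$. Together with (\ref{eq:fano}), this gives $C-\Delta\le\frac12\log(1+P(1-\varrho^2))$, and hence $\alpha\varrho^2\le2\Delta$. Also,
\[
I(W;\bs Y)\le\frac n2\log(1+2P+2P\varrho)\le\frac n2\big(\log(1+2P)+|\varrho|\big).
\]
Since the messages are independent,
\begin{align*}
I(W_1;W_2|\bs Y)&=I(W_1;\bs Y|W_2)+I(W_2;\bs Y|W_1)-I(W;\bs Y)\\
&\ge n\big(\kappa-2\Delta-\sqrt{\Delta/(2\alpha)}\big).
\end{align*}
Further conditioning on $\Theta_t$ lowers the left side by at most $I(W;\Theta_t|\bs Y)\le ntP\le n\kappa/2$.

Given $(\bs Y,\Theta_t)$, the feedback sequence is fixed, and so are the codewords $\bs x_k(w_k)$. The posterior law of the messages has the form
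\[
\Pi(w_1,w_2)=A_1(w_1)A_2(w_2)\,e^{-\bs x_1(w_1)\cdot\bs x_2(w_2)}
\]
with positive functions $A_1,A_2$. Let $\Pi'$ be the product of its marginals. Terms that depend on one message have equal means under $\Pi$ and $\Pi'$, so
\begin{align*}
D_{\rm KL}(\Pi\|\Pi')+D_{\rm KL}(\Pi'\|\Pi)&=-\operatorname{tr}\operatorname{Cov}_\Pi(\bs X_1,\bs X_2)\\
&\le\tfrac14\operatorname{tr}\operatorname{Cov}_\Pi(\bs X_1-\bs X_2).
\end{align*}
Averaging gives $I(W_1;W_2|\bs Y,\Theta_t)\le\frac14\mmse(\bs X_1-\bs X_2|\bs Y,\Theta_t)$. The lemma follows, because $\Omega$ is a degraded version of $(\bs Y,\Theta_t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the left inequality in Theorem \ref{thm:rate}]
We have
\[
f=I(W;\bs Y|G,\Theta_t)-I(\bs Y;\bs T_s|G,\Theta_t)+I(\bs Y;\bs T_s|W,G,\Theta_t).
\]
By (\ref{eq:immse}) with $\gamma=1/s$, it follows that $\partial_sf=\E\|\bs D\|^2/(2s^2)$. Combine Lemmas \ref{lem:opt} and \ref{lem:test}, add $\E\|\bs D\|^2/(2s)$ to both sides, and divide by $s$. The result is
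\begin{equation}
\frac12\E\Big\|\bs v_k-\frac{\bs D}s\Big\|^2\le\frac{n\Delta}s+d_k+\frac{w\sqrt{d_k}}s+s\,\partial_s\Big(\frac fs\Big).\label{eq:key}
\end{equation}
The vector $\bs D$ is the same for $k=1$ and $k=2$.

Let $\langle\cdot\rangle$ denote the average over $t$ uniform on $[0,t_0]$ and, independently, $\log s$ uniform on $[-L,0]$. The length $L$ is chosen below. Put
\[
\Gamma=R_f+2C+1+\tfrac12\log(4P+2).
\]
We bound the average of each term on the right of (\ref{eq:key}).

First, $\langle1/s\rangle\le e^L$. Since $0\le f\le2\log M\le n\Gamma$, the last term integrates to
\[
\langle s\,\partial_s(f/s)\rangle\le n\Gamma/L .
\]

Second, $0\le\mu_k\le nP$ gives $\int_0^{t_0}d_k\,dt\le snP/\nu^2\le sn$. Therefore
\[
\langle d_k/s\rangle\le n/t_0,\qquad\langle d_k\rangle\le n/(t_0L).
\]

Third, we bound $w$. This is where the value of $R_f$ enters. Fix $\delta\in(0,1)$, and write $\bs T_s=\bs T_{\delta s}+\sqrt{(1-\delta)s}\,\bs N'$ with an independent standard Gaussian $\bs N'$. The mean divergence of ${\rm Law}(\bs T_{\delta s}|\Omega)$ from $\mathcal N(\bs T_s,(1-\delta)s\mathbf I)$ is
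\[
\eta:=I(\bs N';\Omega)=h(\bs T_s|G,\Theta_t)-h(\bs T_{\delta s}|G,\Theta_t).
\]
Pass from ${\rm Law}(\bs Y|\Omega)$ to ${\rm Law}(\bs T_{\delta s}|\Omega)$, then to $\mathcal N(\bs T_s,(1-\delta)s\mathbf I)$, and then to $\mathcal N(\bs T_s,s\mathbf I)$. The mean squared Wasserstein lengths of these steps are at most $\delta sn$, $2s\eta$ and $\delta sn$, the second by (\ref{eq:tal}). Hence $w^2\le6s(\delta n+\eta)$.

The function $s\mapsto h(\bs T_s|G,\Theta_t)$ is nondecreasing. On $(0,1]$ it is at most $\frac n2\log(2\pi e(4P+2))$, and it is at least
\[
h(\bs Y|W,G)\ge\tfrac n2\log(2\pi e)-H(G).
\]
Since $H(G)\le nR_f+2\log M$, its total increase is at most $n\Gamma$. Now $\eta$ is its increment over an interval of length $\log(1/\delta)$ in $\log s$. Thus $\langle\eta\rangle\le n\Gamma\log(1/\delta)/L$.

By Cauchy--Schwarz, $\langle w\sqrt{d_k}/s\rangle^2\le\langle w^2/s\rangle\langle d_k/s\rangle$. So the average of (\ref{eq:key}) is at most $n(\Delta e^L+\epsilon)$, where
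\[
\epsilon=\frac1{t_0L}+\frac\Gamma L+\sqrt{\frac6{t_0}\Big(\delta+\frac{\Gamma\log(1/\delta)}L\Big)}.
\]
Moreover,
\begin{align*}
\mmse(\bs X_1-\bs X_2|\Omega)&=\nu^2\,\E\|\bs v_1-\bs v_2\|^2\\
&\le2\nu^2\sum_{k=1}^2\E\|\bs v_k-\bs D/s\|^2 .
\end{align*}
Averaging this and applying Lemma \ref{lem:diff} yields
\[
\frac\kappa2\le2\Delta+\sqrt{\frac\Delta{2\alpha}}+2\nu^2\Delta e^L+2\nu^2\epsilon .
\]
Take $L=c_2\Gamma$. Since $\Gamma\ge1$, we can choose $\delta$ and then $c_2$, both depending only on $P$, so that $2\nu^2\epsilon\le\kappa/4$. One of the other three terms on the right is then at least $\kappa/12$. In each case $\Delta\ge c\,e^{-L}$ for some $c=c(P)>0$. This is the required bound $\Delta\ge c_1e^{-c_2R_f}$.
\end{IEEEproof}

\section{More Than Two Users}\label{sec:K}

Without feedback, lattice codes give $K$ symmetric users the rate $\frac12\log(\frac1K+P)$ \cite{NG}. Feedback to one user removes that user from the count.

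\begin{thm}\label{thm:K}
Consider the scalar channel with unit gains, in which user 1 has power $P_1$ and users $2,\dots,K$ have power $P$. Suppose that only user 1 has noiseless feedback. Let $C^0_{K-1}$ be the computation capacity of users $2,\dots,K$ alone, without feedback. Then the computation capacity $C^{\rm fb}_K$ satisfies
\[
\min\Big\{C_1,\frac12\log\Big(\frac1{K-1}+P\Big)\Big\}\le C^{\rm fb}_K\le\min\{C_1,C^0_{K-1}\}.
\]
In particular, $C^{\rm fb}_K=\frac12\log(1+P_1)$ whenever $P\ge P_1+1-\frac1{K-1}$. If $P_1=P$, then $C^{\rm fb}_K=\frac12\log(1+P)$ if and only if $K=2$.
\end{thm}
\begin{IEEEproof}
At every positive rate below $\frac12\log(\frac1{K-1}+P)$, the dithered nested lattice codes of \cite{NG} deliver the sum of $K-1$ messages over a prime field of growing size. At the same rates they also deliver the real sum of the transmitted codewords \cite{Naz}. Because of the dithers, the error bounds do not depend on the messages. These rates are therefore waveform-decodable, and Theorem \ref{thm:main} gives the lower bound.

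The upper bound $C_1$ was shown in Section \ref{sec:scheme}. Next, reveal $W_1$ to the receiver. From the sequence $\sum_{k\ge2}X_{k,i}+Z_i$, it can generate $X_{1,i}$ and $Y_i$ recursively and run the original decoder. This gives a code without feedback for users $2,\dots,K$, so $C^{\rm fb}_K\le C^0_{K-1}$. If $K\ge3$, revealing further messages shows that $C^0_{K-1}\le C^0_2$. Finally, $C^0_2<\frac12\log(1+P)$ by Theorem \ref{thm:rate} with $R_f=0$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

Noiseless feedback to one transmitter gives both users of the Ice-Wine problem the full ``one plus'' rate. On every two-user Gaussian MAC with fixed known matrices, it makes the integer sum computable at the smaller single-user capacity. On the symmetric channel, feedback of finite rate approaches this capacity exponentially fast but never attains it. We have not determined the exact exponent of that approach. We also leave open whether three or more symmetric users can reach $\frac12\log(1+P)$ when all of them have noiseless feedback.

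\end{document}
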